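\documentclass[11pt,letterpaper]{article}
\usepackage[margin=24.5mm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Clear}{\mathsf{Clear}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Defective $2$-Coloring: The Exact Threshold for\\ Hypergraph Edge Coloring and a Barrier for Claw-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive distributed coloring algorithms use defective colorings to split a graph into parts of smaller degree. Fast edge coloring of graphs relies on a $2$-coloring that nearly halves the degree of the line graph. Fuchs and Kuhn showed that this step does not extend to hypergraphs: for constant rank $r\geq3$ and degree $d\geq3$, a $2$-edge-coloring with defect $(r-1)(d-1)-1$ requires $\Omega(\log n)$ deterministic rounds in the \LOCAL model. We ask which defect \emph{can} be reached in $O(\log^* n)$ rounds, and whether halving is possible in all graphs of neighborhood independence $2$.

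We show that defect $(r-1)(d-1)$ can be reached in $O(\log^* n)$ rounds, so the threshold lies exactly at their lower bound. For all constants $r,d\geq2$, we also classify the problems in which the two colors have different defects. With $c$ colors and maximum edge degree $\Delta_E$, where a neighboring edge is counted once per shared vertex, our algorithm achieves defect $\frac{r-1}{c+r-2}\Delta_E$. For fixed $r$, $c$ and $\eps>0$, it gets within a factor $1+\eps$ of this bound in $O(\log^* n)$ rounds, regardless of the degree.

The answer to the second question is negative. In claw-free graphs of constant maximum degree $\Delta\geq33$, a $2$-coloring with defect $6\lfloor\Delta/11\rfloor-2$ requires $\Omega(\log n)$ deterministic rounds. This already holds for line graphs of multigraphs, whereas for line graphs of simple graphs our algorithm achieves defect $\lfloor\Delta/2\rfloor$.
\end{abstract}

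\section{Introduction and Related Work}\label{sec:intro}

A coloring of a graph is \emph{$\delta$-defective} if no node has more than $\delta$ neighbors of its own color. Lov\'asz~\cite{Lov66} proved that $c$ colors always suffice for defect $\lfloor\Delta/c\rfloor$, where $\Delta$ is the maximum degree. We study such colorings in the \LOCAL model~\cite{Lin92}, where the $n$ nodes of a network have distinct $O(\log n)$-bit identifiers and send messages of unbounded size to their neighbors in synchronous rounds. All algorithms in this paper are deterministic.

For constant $\Delta$, a defective coloring problem can either be solved in $O(\log^* n)$ rounds or requires $\Omega(\log n)$ rounds~\cite{CKP19}. Only problems of the first kind can serve as subroutines of an $f(\Delta)+O(\log^* n)$-round coloring algorithm. In general graphs, they include $\lfloor\Delta/p\rfloor$-defective $p^2$-coloring~\cite{BE09}, and constant-factor improvements are known for many other numbers of colors~\cite{BHLOS19,FK26}. Two colors achieve almost nothing: even defect $\Delta-2$ requires $\Omega(\log n)$ rounds~\cite{BHLOS19}.

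More is possible if the \emph{neighborhood independence} $\theta$, the size of the largest independent set within the neighborhood of a node, is small. Barenboim and Elkin~\cite{BE11} obtained defect $O(\theta\Delta/c)$ in this case. A careful version of their argument gives defect $\frac{\theta}{\theta+1}\Delta$ with two colors (Lemma~\ref{lem:greedy}). The main examples are line graphs of hypergraphs of rank $r$, for which $\theta\leq r$. For the edges of a $2$-colored bipartite graph, Balliu, Brandt, Kuhn, and Olivetti~\cite{BBKO22} reduced the defect to essentially half the edge degree, which is the main step of their $\mathrm{poly}\log\Delta+O(\log^* n)$-round edge coloring algorithm. They also observed that stable orientations~\cite{CHSW12,BKRSU21} give exact halving if the bipartite graph is regular. Fuchs and Kuhn~\cite{FK25} then ruled out halving for higher rank. For constant rank $r\geq3$ and vertex degree $d\geq3$, they proved an $\Omega(\log n)$ lower bound for $2$-edge-coloring with defect $r(d-1)-d=(r-1)(d-1)-1$.

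Their lower bound suggests two questions. First, it places the best achievable ratio of defect to degree between $\frac{r-1}{r}$ and $\frac{r}{r+1}$. \textbf{Where exactly is the threshold?} Second, it rules out halving for every $\theta\geq3$, while the known halving algorithms only handle line graphs. \textbf{Is halving possible whenever \boldmath$\theta=2$}, that is, in all claw-free graphs?

We begin with the first question. The \emph{edge degree} of an edge $e$ of a hypergraph is
\[
\deg(e):=\sum_{v\in e}(\deg(v)-1),
\]
and $\Delta_E\geq2$ denotes a known upper bound on all edge degrees. For rank $r$ and vertex degree $d$, one can take $\Delta_E=r(d-1)$. If any two edges share at most one vertex, then $\deg(e)$ is the degree of $e$ in the line graph.

\begin{theorem}\label{thm:upper}
Let $r,c\geq2$ and $0<\eps\leq1$. In hypergraphs of rank at most $r$ and edge degree at most $\Delta_E$, one can compute a $c$-edge-coloring with defect at most
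\begin{enumerate}
\item[(a)] $\frac{r-1}{c+r-2}\cdot\Delta_E$ in $\Delta_E^{O(\Delta_E)}+O(\log^* n)$ rounds, and
\item[(b)] $(1+\eps)\cdot\frac{r-1}{c+r-2}\cdot\Delta_E$ in $(rc/\eps)^{O(r/\eps)}+O(\log^* n)$ rounds.
\end{enumerate}
\end{theorem}

For $c=2$ and $\Delta_E=r(d-1)$, part (a) gives defect $(r-1)(d-1)$. The lower bound of~\cite{FK25} therefore cannot be extended by a single unit of defect. For $r=2$, part (a) attains Lov\'asz's bound for every number of colors in line graphs of arbitrary simple graphs. In general, the defect is below $\Delta_E/\sqrt c$ whenever $r<\sqrt c+2$. The running time in part (b) does not depend on the degree, but unlike that of~\cite{BBKO22} it is exponential in $1/\eps$.

The underlying algorithm is also optimal if the two colors are treated differently. Call a black-and-white edge coloring \emph{$(\delta_b,\delta_w)$-defective} if each black edge has at most $\delta_b$ black neighbors and each white edge has at most $\delta_w$ white neighbors.

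\begin{theorem}\label{thm:dichotomy}
Fix integers $r,d\geq2$ and $0\leq\delta_b\leq\delta_w<r(d-1)$. In hypergraphs of rank at most $r$ and degree at most $d$, a $(\delta_b,\delta_w)$-defective edge coloring can be computed in $O(\log^* n)$ rounds if
\begin{equation}\label{eq:threshold}
\delta_b\ \geq\ (r-1)\cdot\big(r(d-1)-\delta_w-1\big).
\end{equation}
Otherwise, every deterministic algorithm for the problem requires $\Omega(\log n)$ rounds.
\end{theorem}

For the second question, one might expect the ratio $\frac{\theta-1}{\theta}$ to be achievable in all graphs of neighborhood independence $\theta$. This is false for $\theta=2$.

\begin{theorem}\label{thm:clawfree}
For every fixed integer $s\geq3$, computing a $(6s-2)$-defective $2$-coloring of claw-free graphs of maximum degree at most $11s$ requires $\Omega(\log n)$ deterministic rounds. This holds even for line graphs of multigraphs whose underlying simple graph is a forest.
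\end{theorem}

The required coloring always exists, since $6s-2\geq\lfloor11s/2\rfloor$. The theorem is consistent with Theorem~\ref{thm:upper} because a parallel edge counts twice towards $\Delta_E$, but only once in the line graph.

The same separation applies to \emph{locally optimal cuts}, in which at most half of the neighbors of each node share its color. In bounded-degree graphs, this problem has complexity $\log^{\Theta(1)}n$~\cite{BHLOS19,Potential25}. By Theorem~\ref{thm:clawfree} with $s=3$, it requires $\Omega(\log n)$ rounds in line graphs of multigraphs, already for maximum degree $33$. On the edges of a bounded-degree simple graph, we solve it in $O(\log^* n)$ rounds (Corollary~\ref{cor:cut}).

\subsection{Organization of the paper}

Section~\ref{sec:overview} introduces the tools and explains the main ideas. Section~\ref{sec:splitting} presents the splitting algorithm on which our edge coloring results rest, and Section~\ref{sec:applications} derives Theorem~\ref{thm:upper} from it. Theorems~\ref{thm:dichotomy} and~\ref{thm:clawfree} are proven in Sections~\ref{sec:hyperlower} and~\ref{sec:clawlower}.

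\section{Technical Overview}\label{sec:overview}

\subsection{Defective Colorings}

Hypergraphs may have parallel edges. An algorithm for a hypergraph runs on its \emph{bipartite representation}, which has a node for each vertex and for each edge, and $n$ counts the nodes of this network. It can simulate a round on the line graph in two rounds. Adding a private vertex to an edge changes neither the line graph nor any edge degree, so our algorithms may assume that all edges have at least two vertices. In the lower bounds, we view a $t$-round algorithm as a function of $n$ and of the labeled subgraph induced by the nodes within distance $t$. This affects $t$ by at most an additive constant.

We use the following result of Kuhn to schedule the edges.

\begin{lemma}[\cite{Kuhn09}]\label{lem:kuhn}
For $0<\alpha\leq1$, an $\alpha\Delta$-defective coloring with $O(1/\alpha^2)$ colors of a graph of maximum degree at most $\Delta$ can be computed in $O(\log^* n)$ rounds.
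\end{lemma}

For an integer $1\leq g\leq\Delta_E$, a \emph{$g$-schedule} is a partition of the edges into \emph{batches} $M_1,\dots,M_Q$ such that each vertex lies in at most $g$ edges of each batch. The edges at a vertex form a clique in the line graph. Lemma~\ref{lem:kuhn} with $\alpha=g/(\Delta_E+1)$ thus provides a $g$-schedule with $Q=O((\Delta_E/g)^2)$ in $O(\log^* n)$ rounds.

For comparison, we record what the greedy approach of~\cite{BE11} yields for two colors.

\begin{lemma}\label{lem:greedy}
In graphs of neighborhood independence at most $\theta$, a $\frac{\theta}{\theta+1}\Delta$-defective $2$-coloring can be computed in $O(\Delta^2+\log^* n)$ rounds.
\end{lemma}
\begin{proof}
Let $k=\lfloor\Delta/(\theta+1)\rfloor$, and process the nodes in the order of a proper $O(\Delta^2)$-coloring~\cite{Lin92}. A node becomes black if it has at most $k$ black neighbors so far, and white otherwise. A white node has at most $\Delta-k-1<\frac{\theta}{\theta+1}\Delta$ white neighbors.

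For a black node $v$, consider the set of its black neighbors. Repeatedly pick the latest node $u$ of this set, and delete $u$ and its neighbors from the set. The picked nodes are independent, so there are at most $\theta$ steps. If $u$ is later than $v$, the step deletes at most $k$ nodes, because $v$ is one of the at most $k$ earlier black neighbors of $u$. If $u$ is earlier than $v$, at most $k$ nodes were left. Hence $v$ has at most $\theta k$ black neighbors.
\end{proof}

\subsection{Repairing a Splitting Locally}

Let $b(v)$ be the number of black edges at $v$. For a parameter $K$, we want a coloring with $b(v)\leq K$ for all $v$ and
\[
\sum_{v\in e}b(v)\geq K\quad\text{for white }e,\qquad\qquad \sum_{v\in e}\big(K-b(v)\big)\geq K-1\quad\text{for black }e.
\]
The second condition limits a black edge to $(r-1)(K-1)$ black neighbors. For simple graphs, the black edges thus form a $K$-dominating set of the line graph with induced degree at most $K-1$. Such a set exists in every graph by a theorem of Favaron~\cite{Fav85}.

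As in the stable orientation algorithm of~\cite{BKRSU21}, we insert the edges gradually and repair violations by flipping edges. In a hypergraph, a flip disturbs up to $r-1$ further vertices, so the repair branches. Its depth is nevertheless bounded. Suppose that $b(v)$ drops from $k$ to $k-1$ and that this violates a white edge. Every other vertex $w$ of this edge has $b(w)\leq K-k$. Flipping the edge restores $b(v)$ and increases $b(w)$. If this violates a black edge at $w$, then every other vertex $v'$ of that edge has $b(v')\geq k+1$. After two flips, the loss has therefore moved to vertices with strictly more black edges, and this can happen at most $K$ times.

Bounded repair depth is known to give $O(\log^* n)$-round algorithms for constant degree~\cite{Mending22}. To avoid any dependence on the degree, we flip many edges per vertex at once. Each vertex keeps a coarse \emph{height} that follows $b(v)$ with some delay, somewhat like the labels of a push-relabel algorithm~\cite{GT88}. The two conditions are then maintained for the heights.

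\subsection{Lower Bounds}

The lower bound in Theorem~\ref{thm:dichotomy} follows the reduction from sinkless orientation in~\cite{BHLOS19,FK25}. If \eqref{eq:threshold} fails, then an entirely white layer of a regular hypertree forces every second layer above it to be white.

In a claw-free graph, an imbalance passed along ordinary edges becomes weaker at every step once the defect exceeds $\Delta/2$. Theorem~\ref{thm:clawfree} rests on a gadget that uses parallel edges to amplify it again. The gadget needs reference edges of prescribed colors throughout the tree, including next to the root. We obtain them from the games of Marks~\cite{Marks16}, played on a fixed graph of identifiers as in~\cite{BCGGRV22}.

\section{Edge Splitting Algorithm}\label{sec:splitting}

The following theorem is our main algorithmic tool. The offsets $\sigma$ are only needed for Corollary~\ref{cor:cut} and are zero elsewhere.

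\begin{theorem}\label{thm:split}
Let $H=(V,E)$ be a hypergraph whose edges have at least two vertices, given with a $g$-schedule $M_1,\dots,M_Q$, an integer $K\geq1$, and offsets $\sigma:V\to\{0,\dots,K\}$. In $O((Q+1)^{2K+1})$ rounds, one can compute a black-and-white edge coloring and heights $h:V\to\{0,\dots,K\}$ such that
\begin{align}
|g\sigma(v)+b(v)-g\,h(v)|&<g &&\text{for every vertex } v,\label{eq:close}\\
\textstyle\sum_{v\in e}h(v)&\geq K &&\text{for every white edge } e,\label{eq:white}\\
\textstyle\sum_{v\in e}(K-h(v))&\geq K-1 &&\text{for every black edge } e.\label{eq:black}
\end{align}
\end{theorem}

\subparagraph{Algorithm Description.}
A \emph{state} consists of a partial black-and-white edge coloring, integer heights $h(v)$, and marks $m(v,e)\in\{0,1\}$ for $v\in e$. The \emph{excess} of a vertex is $x(v):=g\sigma(v)+b(v)-g\,h(v)$. It determines the type of the vertex, and we assign levels as follows.
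\[
\begin{array}{lll}
\text{\emph{low}:} & x(v)\leq-g, & \text{level } 2h(v),\\
\text{\emph{high}:} & x(v)\geq g, & \text{level } 2(K-h(v))+1,\\
\text{\emph{balanced}:} & |x(v)|<g, & \text{level } 0.
\end{array}
\]
The \emph{contribution} of $v$ to a colored edge $e\ni v$ is
\[
w(v,e):=\begin{cases}h(v)-m(v,e)&\text{if $e$ is white},\\ K-h(v)-m(v,e)&\text{if $e$ is black}.\end{cases}
\]
A white edge is \emph{certified} if its contributions sum to at least $K$, and a black edge if they sum to at least $K-1$. A mark thus means that $e$ already accounts for an upcoming change of $h(v)$.

For $j\in\{2,\dots,2K+1\}$, the procedure $\Clear(j)$ eliminates level $j$. Let $z_j$ be white if $j$ is even and black if $j$ is odd.
\begin{enumerate}
\item For $i=1,\dots,Q$:
\begin{enumerate}
\item For every edge $e\in M_i$ of color $z_j$ and every $v\in e$ of level $j$, set $m(v,e):=1$.
\item Simultaneously flip the color of every colored edge that is not certified. Then erase all marks on flipped edges and all marks at balanced vertices.
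\item Run $\Clear(2K+1),\Clear(2K),\dots,\Clear(j+1)$, in this order.
\end{enumerate}
\item Every vertex of level $j$ erases its marks and changes its height by $-1$ if it is low and by $+1$ if it is high.
\end{enumerate}

The main algorithm starts with $h=\sigma$, no colors, and no marks. It has phases $i=1,\dots,Q$. In phase $i$, each edge $e\in M_i$ becomes white if $\sum_{v\in e}h(v)\geq K$ and black otherwise. The phase ends by running $\Clear(2K+1),\dots,\Clear(2)$. The sequence of steps depends only on $Q$ and $K$, so all nodes can execute it in lockstep.

\subparagraph{Algorithm Analysis.}
We call a state \emph{valid} if it satisfies the following conditions.
\begin{enumerate}
\item[(I1)] Every vertex has $0\leq h(v)\leq K$ and $|x(v)|<2g$. Every high vertex has $h(v)\leq K-1$.
\item[(I2)] If $m(v,e)=1$, then either $v$ is low and $e$ is white, or $v$ is high and $e$ is black.
\item[(I3)] Every colored edge is certified.
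\end{enumerate}
A low vertex has $h(v)\geq1$, because $g\sigma(v)+b(v)\geq0$. Under (I1) and (I2), all contributions are therefore non-negative, and the levels of unbalanced vertices lie in $\{2,\dots,2K+1\}$.

\begin{lemma}\label{lem:flip}
Suppose that Steps 1(a) and 1(b) of $\Clear(j)$ start in a valid state with all levels at most $j$. Then they end in a valid state, and one of the following holds for each vertex $v$ of a flipped edge.
\begin{enumerate}
\item[(i)] The vertex $v$ was unbalanced, the flips move $x(v)$ towards $0$, and $v$ keeps its level or becomes balanced.
\item[(ii)] The vertex $v$ was balanced, and it stays balanced or obtains a level larger than $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1(a) preserves (I1) and (I2). An edge $e$ that flips has just received a mark. It therefore lies in $M_i$, has color $z_j$, and contains a marked vertex $u$ of level $j$. With $k=\lfloor j/2\rfloor\geq1$, we have $w(u,e)=k-1$. All flips go in the same direction, and they change each excess by at most $g$.

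Let $j=2k$, so that $e$ is white and the flips increase excesses. If $v\in e$ is low, its new excess is at most $0$, and (i) holds. Otherwise $v\neq u$, and $m(v,e)=0$ by (I2). Since $e$ is not certified,
\[
h(v)=w(v,e)\leq(K-1)-(k-1)=K-k.
\]
A high vertex of this height has level at least $2k+1>j$. Hence $v$ was balanced and (ii) holds. Its new excess is below $2g$ and $h(v)\leq K-1$, so (I1) is preserved.

Let $j=2k+1$, so that $e$ is black and the flips decrease excesses. If $v\in e$ is high, its new excess is at least $0$, and (i) holds. Otherwise $v\neq u$ and $m(v,e)=0$, so that
\[
K-h(v)=w(v,e)\leq(K-2)-(k-1),
\]
that is, $h(v)\geq k+1$. A low vertex of this height has level at least $2k+2>j$. Hence $v$ was balanced and (ii) holds. Its new excess is above $-2g$, so (I1) is preserved.

By (i), the erasures in Step 1(b) restore (I2). They do not decrease any contribution, so it remains to check (I3) for a flipped edge $e$. Before the flip, $e$ carried at most $|e|$ marks. If it was white, then $\sum_{v\in e}h(v)\leq K-1+|e|$, and thus
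\[
\sum_{v\in e}(K-h(v))\geq(|e|-1)(K-1)\geq K-1.
\]
If it was black, then $\sum_{v\in e}(K-h(v))\leq K-2+|e|$, and thus
\[
\sum_{v\in e}h(v)\geq(|e|-1)(K-1)+1\geq K.
\]
In both cases, $e$ is certified in its new color.
\end{proof}

\begin{lemma}\label{lem:clear}
Suppose that $\Clear(j)$ starts in a valid state with all levels at most $j$. Then it ends in a valid state with all levels below $j$. Moreover, the assumption of Lemma~\ref{lem:flip} holds whenever this call or a nested call executes Step 1(a).
\end{lemma}
\begin{proof}
We use downward induction on $j$. Consider an iteration of Step 1 that starts in a valid state with all levels at most $j$. By Lemma~\ref{lem:flip}, the state is valid after Step 1(b), so all levels are at most $2K+1$. By induction, the calls in Step 1(c) preserve validity and successively eliminate the levels $2K+1,\dots,j+1$. Thus every iteration, and also Step 2, starts in a valid state with all levels at most $j$.

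Let $v$ have level $j$ at the start of Step 2. We claim that $m(v,e)=1$ for every edge $e\ni v$ of color $z_j$. By (I1), every height change in a nested call leaves the vertex balanced. By Lemma~\ref{lem:flip}, a flip in this call or in a nested call can only give a vertex a new level that is $0$ or larger than $j$. Hence $v$ has had level $j$ throughout Step 1. Every flip at $v$ therefore fell under case (i), which means that it turned an edge of color $z_j$ into the other color. So $e$ has had color $z_j$ throughout Step 1. The mark $m(v,e)$ was set when the batch of $e$ was processed. It was never erased, because $e$ never flipped and $v$ never became balanced. This proves the claim.

Consequently, Step 2 leaves the contribution of $v$ to each edge of color $z_j$ unchanged, and it increases the contribution to each edge of the other color. This preserves (I3). Afterwards $v$ is balanced and unmarked, and its height lies in $\{0,\dots,K\}$. So (I1) and (I2) hold as well, and no vertex of level $j$ remains.
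\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Initially, the state is valid and all vertices are balanced. Assume that this holds at the start of a phase. By (I2), there are no marks. A newly white edge is certified by definition. A newly black edge has $\sum_{v\in e}h(v)\leq K-1$. All its vertices thus have height at most $K-1$, and it is certified because $\sum_{v\in e}(K-h(v))\geq2K-(K-1)$. Each excess grows by at most $g$, so the state remains valid. By Lemma~\ref{lem:clear}, the phase ends in a valid state with all vertices balanced. After the last phase, this gives \eqref{eq:close}--\eqref{eq:black}.

Let $R(j)$ be the number of rounds for running $\Clear(2K+1),\dots,\Clear(j)$, with $R(2K+2)=0$. Then $R(j)\leq(Q+1)(R(j+1)+O(1))$, and so $R(2)=O((Q+1)^{2K})$. Each of the $Q$ phases takes $R(2)+O(1)$ rounds.
\end{proof}

\section{From Edge Splitting to Defective Edge Coloring}\label{sec:applications}

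For $g=1$ and $\sigma=0$, condition \eqref{eq:close} says that $h=b$. In rank at most $r$, Theorem~\ref{thm:split} therefore gives
\begin{equation}\label{eq:exact}
\sum_{v\in e}b(v)\geq K\quad\text{for white }e,\qquad \sum_{v\in e}(b(v)-1)\leq(r-1)(K-1)\quad\text{for black }e.
\end{equation}
The first sum is the amount by which $\deg(e)$ drops when the black edges are deleted. The second sum is an upper bound on the number of black neighbors of $e$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a:=\Delta_E/(c+r-2)$. We compute one $g$-schedule and then perform $c-1$ iterations. Iteration $i$ applies Theorem~\ref{thm:split} with $\sigma=0$ to the remaining edges, assigns color $i$ to the black edges, and deletes them. The edges left at the end get color $c$. We choose $g$ and $K$ so that the edge degree of every surviving edge drops by at least $a$ per iteration. Color $c$ then has defect at most $\Delta_E-(c-1)a=(r-1)a$.

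For (a), take $g=1$ and $K=\lfloor a\rfloor+1$. By \eqref{eq:exact}, edge degrees drop by at least $K>a$, and the first $c-1$ colors have defect at most $(r-1)\lfloor a\rfloor$. We have $Q=O(\Delta_E^2)$ and $K\leq\Delta_E$, and no edge survives $\Delta_E+1$ iterations. This gives the running time.

For (b), first suppose that $a\leq6r/\eps$. Then the parameters from (a) satisfy $K=O(r/\eps)$ and $Q=O((r(c+r)/\eps)^2)$, and we use them. Otherwise, take
\[
g=\Big\lceil\frac{\eps a}{6r}\Big\rceil\leq\frac{\eps a}{3r}\qquad\text{and}\qquad K=\Big\lceil\frac ag\Big\rceil+r.
\]
The same bounds on $K$ and $Q$ hold, and $a+rg\leq gK\leq a+(r+1)g$. By \eqref{eq:close} and \eqref{eq:white}, a white edge has $\sum_{v\in e}b(v)\geq gK-rg\geq a$. By \eqref{eq:black}, a black edge has $\sum_{v\in e}h(v)\leq(r-1)K+1$, and therefore
\[
\sum_{v\in e}b(v)\leq g\big((r-1)K+1\big)+rg\leq(r-1)a+r(r+1)g\leq(1+\eps)(r-1)a.
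\]
The last step uses $(r+1)/3\leq r-1$. In both cases, the iterations take $O(c(Q+1)^{2K+1})=(rc/\eps)^{O(r/\eps)}$ rounds in total.
\end{proof}

In simple graphs, the offsets let each edge measure its defect against its own degree.

\begin{corollary}\label{cor:cut}
In simple graphs of maximum degree at most $d\geq2$, one can compute in $d^{O(d)}+O(\log^* n)$ rounds a $2$-edge-coloring in which each edge $e$ has at most $\deg(e)/2$ neighbors of its own color.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:split} with $g=1$, $K=2\lfloor d/2\rfloor$, and $\sigma(v)=\lfloor d/2\rfloor-\lfloor\deg(v)/2\rfloor$. Then $h=\sigma+b$. For $e=\{u,v\}$, the number $y=\lfloor\deg(u)/2\rfloor+\lfloor\deg(v)/2\rfloor$ satisfies $y-1\leq\deg(e)/2\leq y$. If $e$ is white, it has $b(u)+b(v)\geq y$ black neighbors by \eqref{eq:white}. If $e$ is black, it has $b(u)+b(v)-2\leq y-1$ black neighbors by \eqref{eq:black}.
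\end{proof}

\section{Lower Bound for Hypergraph Edge Coloring with Two Defects}\label{sec:hyperlower}

We now show that \eqref{eq:threshold} is necessary. The reduction starts from the following lower bound for sinkless orientation.

\begin{lemma}[\cite{BFHKLRSU16,CHLPU18,CKP19}]\label{lem:so}
Fix $N\geq3$. In properly $2$-colored trees of maximum degree $N$, orienting the edges so that every node of degree $N$ has an outgoing edge requires $\Omega(\log n)$ deterministic rounds.
\end{lemma}

Let $T_m$ be the following rooted hypertree, whose edges form layers $0,\dots,m$. The root edge in layer $0$ has $r$ child vertices. Each edge in layers $1,\dots,m-1$ has a parent vertex and $r-1$ child vertices. Each child vertex lies in $d-1$ edges of the next layer. The edges in layer $m$ are the \emph{leaves}. All other edges have exactly $r(d-1)$ neighbors.

\begin{lemma}\label{lem:layers}
Let $r,d,\delta_b,\delta_w$ be as in Theorem~\ref{thm:dichotomy}, suppose that \eqref{eq:threshold} fails, and let $m\geq2$ be even. In a $(\delta_b,\delta_w)$-defective coloring, the root of $T_m$ is white if all leaves are white, and the root of $T_{m+1}$ is white if all leaves are black.
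\end{lemma}
\begin{proof}
Let $p=r(d-1)-\delta_w$, so that every white non-leaf edge has at least $p$ black neighbors. By assumption, $\delta_b<(r-1)(p-1)$. If $p>d$, then also $\delta_b\leq\delta_w<(r-1)(d-1)$. In either case,
\begin{equation}\label{eq:small}
\delta_b<(r-1)\cdot\min\{p-1,\,d-1\}.
\end{equation}
Suppose that layer $i+2$ is white and that an edge $e$ in layer $i$ is black. Let $v$ be a child vertex of $e$. If some child edge of $v$ is white, then all of its at least $p$ black neighbors contain $v$, so at least $p-1$ child edges of $v$ are black. Otherwise, all $d-1$ child edges of $v$ are black. Summing over the child vertices of $e$ contradicts \eqref{eq:small}. Hence layer $i$ is white, and the first claim follows by induction.

If all leaves of $T_{m+1}$ are black, then layer $m$ is white by \eqref{eq:small}, and the same induction applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
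If \eqref{eq:threshold} holds, then \eqref{eq:exact} with $K=r(d-1)-\delta_w$ gives the required coloring in $O(\log^* n)$ rounds.

Suppose that \eqref{eq:threshold} fails and that some algorithm $\calA$ has a running time that is not $\Omega(\log n)$. Fix a constant $n_0$ such that the running time $t$ on $n_0$ nodes satisfies $(r+d)^{2t+5}\leq n_0$. Call a labeling of a bipartite representation with $\{1,\dots,n_0\}$ \emph{proper} if nodes within distance $2t+4$ have distinct labels. On a properly labeled hypergraph of any size, with rank at most $r$ and degree at most $d$, we can run $\calA$ with parameter $n_0$ and with the labels as identifiers. The result is correct. Indeed, correctness at an edge depends only on its ball of radius $t+2$, and isolated vertices complete this ball to a legal $n_0$-node input.

Run $\calA$ on a properly labeled $T_m$ for an even $m\geq2t+6$. Since $\delta_w<r(d-1)$, the root or one of its neighbors is black. All of these edges have isomorphic balls of radius $t$. So there is an injective labeling $\lambda$ of the radius-$t$ ball of the root that makes the root black.

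Let $N\geq3$ be a common multiple of the numbers of leaves of $T_m$ and $T_{m+1}$. Consider a tree of maximum degree $N$ with color classes $U$ and $W$. Each node of $U$ simulates disjoint copies of $T_m$ with $N$ leaves in total, and each node of $W$ does the same with $T_{m+1}$. For each edge of the tree, we merge one unused leaf from each endpoint into a single edge of size two. We label the radius-$t$ balls of all roots with $\lambda$. These balls are more than $2t+4$ apart, and each node has fewer than $n_0$ others within distance $2t+4$. A greedy algorithm scheduled by Linial's coloring~\cite{Lin92} thus completes the labeling to a proper one in $O(\log^* n)$ rounds.

We now run $\calA$, and all roots become black. By Lemma~\ref{lem:layers}, each degree-$N$ node of $U$ has a black tree edge, and each degree-$N$ node of $W$ has a white one. Orienting black edges from $U$ to $W$ and white edges from $W$ to $U$ contradicts Lemma~\ref{lem:so}.
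\end{proof}

\section{Lower Bound for Claw-Free Graphs}\label{sec:clawlower}

Fix $s\geq3$, and let $\Delta=11s$ and $\delta=6s-2$. A \emph{multitree} is a multigraph whose underlying simple graph is a tree. Its line graph is claw-free, since every neighborhood is covered by two cliques. We describe colorings of the line graph as edge colorings of the multitree. Neighbors of edges and distances between edges always refer to the line graph, so a parallel edge counts as one neighbor.

\subsection{The Amplifier}

A \emph{source} is a vertex with $4s$ child edges that lead to distinct leaves. A \emph{signal vertex of order $0$} is a source. A signal vertex of order $i+1$ is the root of the following multitree, in which all children are distinct new vertices.

\begin{center}
\begin{tabular}{l|l|l}
vertex & child edges & neighbors of each such edge\\\hline
signal vertex & $4s$ single edges to \emph{relays} & at most $4s+7s$\\
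relay & $4s$ single edges to \emph{reference sources} & $7s+4s$\\
 & $3s$ parallel edges to one \emph{hub} & $(3s-1)+(4s+1)+4s$\\
hub & $4s$ single edges to signal vertices of order $i$ & $(7s-1)+4s$
\end{tabular}
\end{center}

No edge has more than $\Delta$ neighbors. At each relay, we designate $2s$ of the reference sources as black and the other $2s$ as white. A coloring \emph{respects the references} if all child edges of every reference source have its designated color. A signal vertex \emph{shows} a color if at least $3s$ of its $4s$ child edges have that color. It cannot show both colors.

\begin{lemma}\label{lem:amplifier}
Consider a $\delta$-defective coloring that respects the references, and let $P$ be a signal vertex of order $i+1$. If all signal vertices of order $i$ below $P$ show the same color, then $P$ shows the opposite color.
\end{lemma}
\begin{proof}
By symmetry, assume that they show black. Fix a relay $R$ that is a child of $P$.

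We first show that each edge from $R$ to a reference source has the color opposite to that source. Suppose that an edge to a black source is black. It has $4s$ black neighbors at the source, so at most $2s-1$ edges at $R$ are black. Then one of the $2s$ edges to white sources is white, and for the same reason at most $2s-1$ edges at $R$ are white. This is impossible, as $R$ has $7s+1$ edges. The argument for white sources is symmetric. Hence exactly $2s$ of the edges from $R$ to reference sources have each color.

Next, suppose that one of the parallel edges from $R$ to its hub is white. It has $2s$ white neighbors that are not incident to the hub, so at most $4s-1$ of the $7s$ edges at the hub are white. Thus at least $3s+1$ edges at the hub are black, including one of its $4s$ child edges. This child edge has at least $3s$ black neighbors at the hub and at least $3s$ more at its signal vertex, which exceeds $\delta$. So all $3s$ parallel edges are black.

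Every relay child of $P$ therefore has $5s$ black child edges. If some child edge of $P$ is black, it can have at most $s-2$ further black neighbors. Hence at most $s-1$ child edges of $P$ are black, and $P$ shows white.
\end{proof}

\subsection{Forcing the Colors at the Sources}

Let $\calA$ compute $\delta$-defective $2$-colorings for the line graphs in Theorem~\ref{thm:clawfree}, let $n$ be large, and let $t$ be the running time of $\calA$ on $n$ nodes. By a theorem of Erd\H{o}s and Sachs~\cite{ES63}, for all $k\geq4$ and $\gamma\geq3$ there is a $k$-regular graph of girth at least $\gamma$ with at most $k^\gamma$ vertices. Let $\Gamma$ be such a graph for $k=40s$ and the largest $\gamma$ with $(\Delta+1)k^{\gamma+1}\leq n$. Then $\gamma=\Theta(\log n)$. For the rest of the section, we assume that
\begin{equation}\label{eq:fast}
8t+8<\gamma
\end{equation}
and derive a contradiction.

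Take $\Delta+1$ copies of each edge of $\Gamma$, and give all copies distinct identifiers from $\{1,\dots,n\}$. An \emph{instance} is a subtree of $\Gamma$ with edge multiplicities such that every edge has at most $\Delta$ neighbors. An edge of multiplicity $\mu$ uses its first $\mu$ copies. We run $\calA$ on the line graph of an instance after padding it to $n$ nodes with isolated nodes.

For each ordered pair $(u,v)$ of adjacent vertices of $\Gamma$, we define a game $G(u,v)$ between the \emph{owner of $u$} and the \emph{owner of $v$}. It starts with a single edge $uv$, and each player grows a multitree in $\Gamma$ from its own endpoint. In round $j=1,\dots,t$, first the owner of $u$ and then the owner of $v$ adds its \emph{layer $j$}. That is, the player chooses multiplicities, possibly zero, for the edges of $\Gamma$ that lead from its vertices of depth $j-1$ away from $uv$. The rules are as follows.
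\begin{itemize}
\item Apart from $uv$, there are at most $4s$ edges at $u$ and at most $7s$ edges at $v$.
\item Every added edge has at most $\Delta$ neighbors at all times.
\end{itemize}
Whether a move is legal depends only on the player's own side, and adding nothing is always legal. By the first rule and \eqref{eq:fast}, the final position is an instance. The \emph{outcome} is the color that $\calA$ assigns to $uv$. The game is finite and has perfect information. For each color, therefore, either the owner of $v$ can force this color, or the owner of $u$ can force the other one.

The next lemma plays many such games at once.

\begin{lemma}\label{lem:glue}
Let $S$ be an instance whose underlying tree has diameter less than $\gamma-2t$. Let $f_i=x_iy_i$ be distinct single edges of $S$, where each $y_i$ is a leaf. For each $i$, fix a strategy of the owner of $y_i$ in $G(x_i,y_i)$ or in $G(y_i,x_i)$ that forces a color $z_i$. Assume that the number of edges at $x_i$ in $S$ obeys the first rule of that game.

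Then one can attach multitrees at the vertices $y_i$ to obtain an instance in which $\calA$ colors every $f_i$ with $z_i$. For each edge $e$ of $S$, the radius-$t$ ball of $e$ in this instance depends only on $S$ and on the strategies for the edges $f_i$ with $\dist(e,f_i)\leq t$.
\end{lemma}
\begin{proof}
For $j=1,\dots,t$, we add layer $j$ at all vertices $y_i$, as prescribed by their strategies. In game $i$, the opponent's layer $j$ is taken to be the set of edges on the side of $x_i$ at distance $j$ from $f_i$. The opponent's layers up to $j$ consist of edges of $S$ and of layers $j'$ at other vertices $y_{i'}$ with
\begin{equation}\label{eq:causal}
\dist(f_i,f_{i'})+j'\leq j.
\end{equation}
Here $j'<j$, so these layers have already been built. By the bound on the diameter and the girth of $\Gamma$, no cycle arises.

The opponents' moves are legal by induction on $j$. The edges at $x_i$ are those of $S$. Edges of $S$ other than the $f_i$ gain no neighbors, each $f_i$ has at most $4s+7s=\Delta$ neighbors, and the added edges obey the second rule of their own game. In the end, the radius-$t$ ball of $f_i$ is the final position of a play that follows strategy $i$. So $f_i$ gets color $z_i$.

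Layer $j$ at $y_i$ has distance $\dist(e,f_i)+j$ from $e$. It is determined by $S$, strategy $i$, the earlier layers at $y_i$, and the layers in \eqref{eq:causal}. By the triangle inequality, none of these layers is farther from $e$. The last claim follows by induction on $j$.
\end{proof}

Call $(u,v)$ \emph{good} if, for each of the two colors, the owner of $v$ can force that color in $G(u,v)$.

\begin{lemma}\label{lem:good}
The graph $\Gamma$ has a non-empty subgraph $\Gamma'$ of minimum degree at least $8s$ in which all ordered pairs of adjacent vertices are good.
\end{lemma}
\begin{proof}
Fix a vertex $v$ and a color $z$. Suppose that for $6s$ neighbors $u$ of $v$, the owner of $u$ can force $z$ in $G(u,v)$. Lemma~\ref{lem:glue} applies to the star formed by these edges, because $v$ may have up to $7s$ further edges in each game. In the resulting instance, all $6s$ edges of the star have color $z$. Their defect is at least $6s-1>\delta$, a contradiction.

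If $(u,v)$ is not good, then the owner of $u$ can force some color. So for each $v$, fewer than $12s$ pairs $(u,v)$ are not good. Delete the corresponding edges from $\Gamma$. Of its $20s|V(\Gamma)|$ edges, at least $8s|V(\Gamma)|$ remain. Repeatedly deleting vertices of degree below $8s$ cannot remove all of them, and it leaves the required subgraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clawfree}]
Let $S$ be the multitree rooted at a signal vertex $P$ of order $t+1$. Its underlying tree has maximum degree $4s+2\leq8s$ and depth $3t+4$. By \eqref{eq:fast}, its diameter is at most $6t+8<\gamma-2t$. We embed $S$ into $\Gamma'$ from the root downwards, mapping the neighbors of each vertex to distinct vertices. The embedding is injective because of the girth.

Every child edge of a source has the form $uv$, where $u$ is the source and $v$ is a leaf. There are exactly $4s$ other edges at $u$, and $(u,v)$ is good. Lemma~\ref{lem:glue} therefore lets us prescribe the colors of all these edges. We apply it twice. At the reference sources, we use the same strategies both times, forcing the designated colors. At the signal vertices of order $0$, we force black in the first instance and white in the second.

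In both instances, the output of $\calA$ is $\delta$-defective and respects the references. By Lemma~\ref{lem:amplifier} and induction on the order, $P$ shows different colors in the two instances. So some child edge $e$ of $P$ is colored differently. However, the strategies differ only for edges at distance at least $3(t+1)>t$ from $e$. By Lemma~\ref{lem:glue}, the edge $e$ has the same radius-$t$ ball in both instances and hence the same color. This contradiction shows that \eqref{eq:fast} is false, and so $t\geq(\gamma-8)/8=\Omega(\log n)$.
\end{proof}

\section{Conclusions}

We determined which defective $2$-edge-colorings of hypergraphs of constant rank and degree can be computed in $O(\log^* n)$ rounds. With equal defects, the threshold is a $\frac{r-1}{r}$ fraction of the maximum edge degree. In particular, it is $1/2$ for line graphs of simple graphs, while it is strictly larger for claw-free graphs.

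For general graphs of neighborhood independence $\theta$, we do not know the exact threshold. As $\Delta$ grows, the best ratio of defect to degree lies between $6/11$ and $2/3$ for $\theta=2$, and between $\frac{\theta-1}{\theta}$ and $\frac{\theta}{\theta+1}$ for $\theta\geq3$. We also have no matching lower bound for Theorem~\ref{thm:upper} when $r\geq3$ and $c\geq3$. It would be interesting to know whether the factor $r-1$ is necessary when $r$ is fixed and the number of colors grows. Finally, we leave open whether the exponential dependence on $\Delta_E$ and on $1/\eps$ can be made polynomial.

\end{document}
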